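\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Np}{\mathbb{N}_{>0}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\obey}{\mathsf{obey}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mX}{\mathsf{X}}
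\newcommand{\mY}{\mathsf{Y}}
\newcommand{\TOWER}{\textsf{TOWER}}

\title{A Knowledge Dichotomy for Pure Nash Equilibria\\
in Concurrent Parameterized Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a concurrent parameterized game, a finite arena whose edges carry regular
languages describes one game for each number $n$ of players. Earlier work asks
whether one player, or all players together, can win without knowing $n$. We
study pure Nash equilibria, for deterministic arenas, finitely many
$\omega$-regular payoff functions, and players who observe only the visited
vertices. A set $K$ of possible values of $n$ \emph{admits an equilibrium} if a
single strategy profile is a Nash equilibrium for every $n\in K$.

We prove that, for every $k$, the sets of size at most $k$ that admit an
equilibrium form an effectively regular family. In particular, the numbers of
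players for which a Nash equilibrium exists form an effectively ultimately
periodic set. Deciding whether one exists for every $n$ is \TOWER-complete. The
bound on the size cannot be relaxed: for every regular family of finite sets of
unbounded size, it is undecidable whether all its members admit an equilibrium.
If the players know nothing about $n$, existence is $\Sigma^1_1$-complete for
reachability objectives. This holds even with three vertices, one objective
shared by all players, and transitions that depend only on how many players
choose each action. Finally, when $n$ is known but two players may deviate
together, existence for every $n$ is undecidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Parameterized verification with rational agents.}
A protocol designed for a crowd has to work for every size of the crowd.
Checking this is undecidable in general~\cite{AK86}, and decidable for some
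models of identical finite-state processes~\cite{GS92}. When agents pursue their
own interests, the protocol should also be stable: no agent should gain by
departing from it. This leads to two questions. For which numbers of agents does
a stable protocol exist? Can one protocol be stable for several numbers at once,
so that agents need not know how many they are?

\paragraph{Concurrent parameterized games.}
Bertrand, Bouyer and Majumdar~\cite{BBM19} introduced a model in which these
questions can be asked. The actions of $n$ players form a word of length $n$,
and finite automata reading this word select the next vertex of a finite arena.
They solved the reachability problem for one player, Eve, who faces an unknown
number of opponents, and suggested Nash equilibria as a further direction. Later
work lets all players cooperate, for safety objectives~\cite{BBM20} and for
reachability on three-vertex arenas~\cite{BBLM25}. Recently, Bertrand, Bouyer
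and Staquet~\cite{BBS26} computed how much Eve has to know in order to win. The
sets of possible numbers of opponents for which she wins form a downward-closed
family, which they represent by an antichain. We ask the corresponding question
for equilibria: which knowledge sets admit one?

\paragraph{Contributions.}
Throughout, arenas are deterministic, strategies are pure and depend only on the
visited vertices, and each player has one of finitely many $\omega$-regular
payoff functions, assigned in an ultimately periodic way. A
\emph{$K$-equilibrium} is a profile that is a Nash equilibrium for every number
of players in $K$. We prove the following.
\begin{enumerate}
\item For every $k$, one can compute a finite automaton that recognizes the sets
  $K$ of size at most $k$ having a $K$-equilibrium (Theorem~\ref{thm:regular}).
  Thus, when $n$ is known, the existence of a Nash equilibrium is ultimately
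  periodic in $n$. Deciding existence for every $n$ is \TOWER-complete
  (Theorem~\ref{thm:tower}).
\item For reachability objectives, the existence of an $\Np$-equilibrium is
  $\Sigma^1_1$-complete. Hardness holds on anonymous three-vertex arenas with a
  common objective (Theorem~\ref{thm:analytic}). Some of these games have
  $\Np$-equilibria, but no computable one.
\item Let $\KK$ be a regular family of finite sets. Whether every $K\in\KK$ has
  a $K$-equilibrium is decidable if and only if the members of $\KK$ have
  bounded size (Theorem~\ref{thm:dichotomy}). For instance, the problem is
  decidable when players know $n$ up to a fixed additive error, and undecidable
  when they know only an upper bound.
\item When $n$ is known, it is undecidable whether every $n$ has a profile that
  resists joint deviations by two players (Theorem~\ref{thm:two}).
\end{enumerate}

These results have a common explanation. Players who observe a deviation need
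not know who caused it, so they maintain a shrinking set of suspects. When $n$
is known, this is a set of integers. It may shrink about $n$ times and take
$2^n$ values. We show that the resulting game can nevertheless be solved by a
recursion whose depth does not depend on $n$, and each step of which is
expressible in monadic second-order logic. When $n$ is unknown, the players
track pairs consisting of a size and a suspect. Such a pair can store the
configuration of a counter machine, and clearing one suspect after another
executes the machine.

\paragraph{Related work.}
For a fixed number of players, pure equilibria are computed through the suspect
game of Bouyer, Brenguier, Markey and Ummels~\cite{BBMU15}.
Brenguier~\cite{Bre16} treats joint deviations when actions are visible. For one
finite set $K$, a $K$-equilibrium is essentially a greedy equilibrium in the
multi-topology games of Almagor and Guendelman~\cite{AG22}, whose existence they
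show to be decidable. These algorithms handle one finite instance at a time. The
knowledge game of Section~\ref{sec:setting} combines the suspect game with the
knowledge game of~\cite{BBM19}, and we claim no novelty for it. Our contribution
is to solve infinitely many of these games at once. We use downward closure as
in~\cite{BBS26}. The idea of cutting a play when a vertex repeats appears, for
safety objectives, in~\cite{BBM20}.

The closest negative result is due to Bouyer, Markey and Vester~\cite{BMV14}.
They prove that parameterized symmetric equilibria are undecidable in game
networks with partial observation and LTL objectives. There, every player has a
local state and holds one cell of a Turing machine. Our players have no local
state, and the whole system has three vertices. On arenas of that shape,
deciding whether the players can cooperate to reach the target for every $n$ is
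only \textsf{PSPACE}-complete~\cite{BBLM25}.

\section{Concurrent Parameterized Games}\label{sec:setting}

We write $[n]=\{1,\dots,n\}$, and $w_{\le n}$ for the prefix of length $n$ of a
word $w$. Since every player's action matters for equilibria, we use arenas
labeled by languages, as in~\cite{BBM19,BBM20}.

\begin{definition}[Parameterized game]
An \emph{arena} is a triple $(V,\Sigma,\delta)$, where $V$ and $\Sigma$ are
finite sets of vertices and actions and $\delta:V\times\Sigma^+\to V$. Each
language $\{u\mid\delta(v,u)=v'\}$ is given by a deterministic finite automaton
(DFA). A \emph{game} consists of an arena, an initial vertex $v_0$, an
ultimately periodic map $\theta$ from $\Np$ to a finite set $\Theta$ of
\emph{types}, and a function $\pay_\vartheta:V^\omega\to\mathbb Z$ for each
$\vartheta\in\Theta$. Each $\pay_\vartheta$ has finite range, and its level sets
are given by deterministic Muller automata.
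\end{definition}

Player $i$ wants to maximize $\pay_{\theta(i)}$. A \emph{reachability}
(resp.\ \emph{safety}) objective pays $1$ if a given set of vertices is visited
(resp.\ avoided), and $0$ otherwise. An arena is \emph{anonymous} if
$\delta(v,u)$ does not change when the letters of $u$ are permuted.

A \emph{profile} is a map $\sigma:V^+\to\Sigma^\omega$. The $i$-th letter of
$\sigma(h)$ is the action prescribed to player $i$ after history $h$. Fix the
number $n$ of players. A play $\rho=v_0v_1\cdots$ is \emph{obtainable} by
$C\subseteq[n]$ if, for every $j$, we have $v_{j+1}=\delta(v_j,u)$ for some
$u\in\Sigma^n$ that agrees with $\sigma(v_0\cdots v_j)_{\le n}$ outside $C$.
These are exactly the plays that result when the members of $C$ change their
strategies. The \emph{outcome} $\Out(\sigma,n)$ is the unique play obtainable by
$\emptyset$.

\begin{definition}[Equilibrium]
A profile $\sigma$ is \emph{$f$-resilient for $n$} if
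$\pay_{\theta(i)}(\rho)\le\pay_{\theta(i)}(\Out(\sigma,n))$ whenever
$i\in C\subseteq[n]$, $|C|\le f$, and $\rho$ is obtainable by $C$. It is a
\emph{Nash equilibrium for $n$} if it is $1$-resilient for $n$. For
$K\subseteq\Np$, it is a \emph{$K$-equilibrium} if it is a Nash equilibrium for
every $n\in K$.
\end{definition}

This is the usual notion of an ex post equilibrium: a player has no reason to
deviate, whichever element of $K$ she believes to be the true size. The sets $K$
that admit an equilibrium form a downward-closed family.

\begin{example}
Let $\Sigma=\{0,1\}$. From $v_0$, the play moves to a sink $\top$ if the action
of player~1 equals $n \bmod 2$, and to a sink $\bot$ otherwise. Everyone wants
to reach $\top$. Each $n$ has a Nash equilibrium, but a $K$-equilibrium exists
only when all elements of $K$ have the same parity. The maximal such sets are
the even numbers and the odd numbers.
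\end{example}

We identify a nonempty finite set $K$ with its characteristic word in
$\{0,1\}^*1$, of length $\max K$. A family of such sets is \emph{regular} if the
corresponding language is.

\paragraph{Knowledge game.}
We separate what is hidden from the players, called a scenario, from the
vertices, which they see. A set of plays is \emph{prefix-independent} if
membership is unaffected by adding or removing a finite prefix.

\begin{definition}[Knowledge game]\label{def:knowledge}
A \emph{knowledge game} is given by a finite set $V$ of vertices, a finite set
$P$ of \emph{scenarios}, a prefix-independent objective
$\Omega_p\subseteq V^\omega$ for each $p\in P$, and a nonempty set $M_v$ of
\emph{moves} for each $v\in V$. A move is a tuple $A=(A_{v'})_{v'\in V}$ of
subsets of $P$.

Positions are pairs $(v,S)$ with $S\subseteq P$. At $(v,S)$, Eve chooses
$A\in M_v$, Adam chooses $v'\in V$, and the next position is
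$(v',S\cap A_{v'})$. A scenario \emph{survives} a play if it belongs to all its
sets. Eve wins if the sequence of vertices belongs to $\Omega_p$ for every
surviving scenario $p$.
\end{definition}

In particular, Eve wins if the set becomes empty. From a given position, a
strategy of Eve can be viewed as a function of the sequence of vertices alone,
since the sets can be recomputed.

Consider a parameterized game. After taking the product of the arena with the
automata for the payoffs, we may assume that their level sets are
prefix-independent. The automata are deterministic and read only vertices, so
the product changes neither the players' information nor the equilibria.

Let $K$ be finite and nonempty. A \emph{table} $\pi$ assigns to each
$(n,\vartheta)\in K\times\Theta$ a value in the range of $\pay_\vartheta$. The
knowledge game $\mathsf{Know}(K,\pi)$ has the scenarios $(n,i)$ with $n\in K$
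and $0\le i\le n$. Here $n$ is the true size, and $i$ is the player who may
deviate, with $i=0$ standing for nobody. Each word $w\in\Sigma^{\max K}$ gives a
move $A\in M_v$, defined for $1\le i\le n$ by
\begin{align*}
(n,0)\in A_{v'} &\iff \delta(v,w_{\le n})=v',\\
(n,i)\in A_{v'} &\iff \delta(v,u)=v'\text{ for some $u\in\Sigma^n$ that agrees
with $w_{\le n}$ outside $\{i\}$}.
\end{align*}
The objectives are
\[
\Omega_{(n,0)}=\{\rho\mid\forall\vartheta:\pay_\vartheta(\rho)=\pi(n,\vartheta)\},
\qquad
\Omega_{(n,i)}=\{\rho\mid\pay_{\theta(i)}(\rho)\le\pi(n,\theta(i))\}.
\]

\begin{lemma}\label{lem:suspect}
There is a $K$-equilibrium if and only if, for some table $\pi$, Eve wins
$\mathsf{Know}(K,\pi)$ from $(v_0,P)$.
\end{lemma}
\begin{proof}
Every profile $\sigma$ induces a strategy of Eve, and every strategy of Eve
arises in this way. Under this strategy, $(n,0)$ survives exactly the play
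$\Out(\sigma,n)$, and $(n,i)$ survives exactly the plays obtainable by $\{i\}$
with $n$ players. Hence the strategy wins if and only if $\pi$ lists the payoffs
of the outcomes of $\sigma$ and no deviation is profitable for any $n\in K$.
\end{proof}

\section{Symbolic computation for bounded knowledge}\label{sec:bounded}

Lemma~\ref{lem:suspect} produces one finite game for each $K$ and $\pi$. We show
that, when $|K|$ is bounded, a single formula describes their winners. We then
prove a matching lower bound.

\subsection{A summary of the logical tools}

Monadic second-order logic (MSO) quantifies over elements and sets of elements
of a structure. A language of finite words is MSO-definable if and only if it is
regular. An automaton can be computed from a formula in time bounded by a tower
of exponentials whose height is linear in the size of the formula. Also, the
winner of a finite two-player turn-based game with an $\omega$-regular objective
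is computable in elementary time. See~\cite{Tho97} for these classical results.

The class \TOWER{} consists of the problems decidable in time bounded by a tower
of exponentials of elementary height. Hardness refers to elementary reductions.
It is \TOWER-hard to decide whether an MSO sentence holds in all nonempty finite
linear orders~\cite{Sto74,Sch16}. (This is usually stated for words; quantify
universally over the letter predicates.)

A \emph{definable family} assigns a knowledge game to each member $\mathfrak A$
of a class of finite structures, as follows. The set $V$ is fixed, and all
objectives come from a fixed list $\Omega_1,\dots,\Omega_s$ of $\omega$-regular
sets. For a fixed finite set $J$, the scenarios form a subset $P$ of
$\mathrm{dom}(\mathfrak A)\times J$. Thus sets of scenarios, and moves, are
coded by tuples of set variables. Finally, MSO formulas independent of
$\mathfrak A$ are given for the predicates ``$S\subseteq P$'', ``$S$ contains a
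scenario with objective $\Omega_j$'', and ``$A\in M_v$''.

\subsection{Eliminating one vertex}

Fix a knowledge game. For $U\subseteq V$, let $\W_U$ be the set of positions
from which Eve can ensure that the play is winning or visits a vertex of $U$.
Her winning region is $\W_\emptyset$. We record three facts.
\begin{enumerate}
\item[(i)] If $(v,S)\in\W_U$ and $T\subseteq S$, then $(v,T)\in\W_U$. Indeed,
  Eve can use the same function of the vertex history.
\item[(ii)] $\W_U$ increases with $U$, and contains every position whose vertex
  is in $U$.
\item[(iii)] If a strategy witnessing $(v,S)\in\W_U$ reaches $(v',S')$ without
  visiting $U$, then $(v',S')\in\W_U$. Indeed, the scenarios that survive the
  rest of the play are those that survive the whole play, and their objectives
  are prefix-independent.
\end{enumerate}

Let $v\notin U$ and $T\subseteq P$. The \emph{frozen game} of $(U,v,T)$ is the
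knowledge game started at $(v,T)$, with two stopping rules. If a vertex of $U$
is reached, Eve wins. Otherwise, if a position $(v',T')$ with $T'\neq T$ is
reached, the play stops, and Eve wins if and only if
$(v',T')\in\W_{U\cup\{v\}}$. Eve wins a play that never stops if and only if its
sequence of vertices belongs to $\bigcap_{p\in T}\Omega_p$.

The second rule is generous to Eve, because it counts any later return to $v$ as
a win. The next lemma shows that quantifying over all subsets compensates for
this exactly.

\begin{lemma}\label{lem:eliminate}
Let $v\notin U$. Then $(v,S)\in\W_U$ if and only if Eve wins the frozen game of
$(U,v,T)$ for every $T\subseteq S$.
\end{lemma}
\begin{proof}
Suppose that $(v,S)\in\W_U$, and let $T\subseteq S$. By (i), some strategy
witnesses $(v,T)\in\W_U$. Use it in the frozen game. If the second rule stops
the play, then the position is in $\W_U\subseteq\W_{U\cup\{v\}}$ by (iii) and
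(ii). If the play never stops, then it avoids $U$ and all of $T$ survives, so it
belongs to $\bigcap_{p\in T}\Omega_p$. Thus Eve wins the frozen game.

Conversely, suppose that Eve wins all these frozen games. We prove that
$(v,T)\in\W_U$ for every $T\subseteq S$, by induction on $|T|$. From $(v,T)$,
Eve first follows a winning strategy of the frozen game of $(U,v,T)$. If the
play reaches $U$ or never stops, we are done. Otherwise it reaches some
$(v',T')\in\W_{U\cup\{v\}}$ with $T'\subsetneq T$. Eve then follows a strategy
witnessing this membership until the current vertex is in $U\cup\{v\}$, which
may be the case at once.

If this never happens, the rest of the play is winning, and so is the whole play
by prefix-independence. If the vertex is in $U$, we are done. If it is $v$, the
position is $(v,T'')$ with $T''\subseteq T'\subsetneq T$, and Eve continues with
the strategy given by the induction hypothesis.
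\end{proof}

The induction on $|T|$ occurs only in the proof. The statement expresses $\W_U$
through $\W_{U\cup\{v\}}$, so applying it recursively takes at most $|V|$
levels, however many scenarios there are.

\begin{proposition}\label{prop:mso}
Given a definable family and a vertex $v$, one can compute in elementary time an
MSO formula that expresses ``Eve wins from $(v,S)$'' in every structure of the
family.
\end{proposition}
\begin{proof}
We construct formulas for ``$(v,S)\in\W_U$'' by downward induction on $U$. If
$v\in U$, the formula is true. Let $v\notin U$. For $u\in V$ and $D\subseteq V$,
let $\beta_{u,D}(T)$ state that there is a move $A\in M_u$ such that
\[
\bigwedge_{u'\in D}T\subseteq A_{u'}
\quad\wedge\quad
\bigwedge_{u'\notin D}\Bigl(T\not\subseteq A_{u'}\ \wedge\
(u',T\cap A_{u'})\in\W_{U\cup\{v\}}\Bigr).
\]
By the induction hypothesis, this is an MSO formula. Let $\gamma_j(T)$ state
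that $T$ contains a scenario with objective $\Omega_j$.

Consider a move at $(u,T)$ in the frozen game of $(U,v,T)$. Either it lets Adam
stop the play and win at once, or it witnesses $\beta_{u,D}(T)$, where $D$ is
the set of successors at which $T$ is unchanged. In the latter case, Adam loses
if he chooses a vertex outside $D$. So the frozen game has the same winner as
the following game on $V$, started at $v$. At $u\notin U$, Eve chooses a set $D$
such that $\beta_{u,D}(T)$ holds, and Adam chooses the next vertex in $D$. A
player who cannot choose loses. Eve wins if $U$ is reached, or if the play is
infinite and belongs to every $\Omega_j$ for which $\gamma_j(T)$ holds.

This finite game depends on the structure and on $T$ only through the truth
values of the $|V|\,2^{|V|}+s$ formulas $\beta_{u,D}$ and $\gamma_j$. Solving it
for every assignment of truth values yields a Boolean combination $\chi(T)$ of
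these formulas that expresses that Eve wins the frozen game. By
Lemma~\ref{lem:eliminate}, the required formula is
$\forall T\,(T\subseteq S\rightarrow\chi(T))$.

Each of the at most $|V|$ levels multiplies the size of the formulas by a factor
that is elementary in the size of the input. The whole construction is therefore
elementary.
\end{proof}

\subsection{Regularity of the knowledge sets that admit an equilibrium}

\begin{theorem}\label{thm:regular}
Given a parameterized game and $k\ge1$, one can compute a DFA recognizing the
nonempty sets $K$ of size at most $k$ that admit an equilibrium. In particular,
the set of all $n$ for which there is a Nash equilibrium is effectively
ultimately periodic.
\end{theorem}
\begin{proof}
It suffices to treat sets $K=\{n_1<\dots<n_k\}$ of size exactly $k$. In the
characteristic word of $K$, the positions $n_1,\dots,n_k$ are definable.
Indexing the rows of tables by $[k]$ gives a finite set of tables that does not
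depend on $K$.

Fix a table $\pi$. We check that the games $\mathsf{Know}(K,\pi)$ form a
definable family. Take $J=[k]\times\{0,1\}$. Code $(n_l,0)$ by $(n_l,(l,0))$,
and code $(n_l,i)$ for $i\ge1$ by $(i,(l,1))$. The objective of a scenario
depends only on its component in $J$ and on $\theta(i)$, and $\theta$ is
MSO-definable because it is ultimately periodic. The formula for $A\in M_v$
quantifies existentially over $w$, with one set variable per action. It then
states the equivalences that define $A$, by describing runs of the automata for
$\delta$ on prefixes of $w$ with at most one letter changed.

By Lemma~\ref{lem:suspect} and Proposition~\ref{prop:mso}, a finite disjunction
over $\pi$ gives an MSO sentence that defines the required language. For $k=1$,
we obtain a regular subset of $0^*1$, whose set of lengths is ultimately
periodic.
\end{proof}

Proposition~\ref{prop:mso} does not use the order on the players, so it also
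applies to networks.

\begin{corollary}
Fix the vertices, actions, types and payoffs. Let the players be the elements of
a finite relational structure. Suppose that MSO formulas define the type of each
player, and define the successor of each vertex from the sets of players
choosing each action. Then one can compute an MSO sentence that holds exactly in
the structures that have a Nash equilibrium.
\end{corollary}
\begin{proof}
Repeat the previous proof with $k=1$, using one copy of the scenario $(n,0)$ for
each element of the structure.
\end{proof}

By Courcelle's theorem~\cite{Cou90}, one can therefore decide whether all
structures of tree-width at most a given bound have a Nash equilibrium.

\subsection{A matching lower bound}\label{sec:lower}

We now go from knowledge games to equilibria. We allow $f$ players to deviate,
because the case $f=2$ is needed in Section~\ref{sec:two}.

A \emph{search game of arity $f$} consists of nonempty finite sets $U$, $I$ and
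$\Gamma$, a vertex $u_0\in U$, and a DFA $\mathcal D_{u,u'}$ over
$\Gamma\times2^I$ for all $u\in U$ and $u'\in U\cup\{\top\}$. For each $m\ge1$,
it describes the following knowledge game on $U\cup\{\top\}$.
\begin{itemize}
\item Scenarios are the nonempty sets $Z\subseteq\{0,\dots,m-1\}\times I$ with
  $|Z|\le f$.
\item Each word $g=g_0\cdots g_{m-1}\in\Gamma^m$ gives a move $A$ at $u\in U$.
  We have $Z\in A_{u'}$ if $\mathcal D_{u,u'}$ accepts the word whose letter at
  position $z$ is $(g_z,\{i\mid(z,i)\in Z\})$.
\item The only move at $\top$ has $A_\top=P$, and its other components are
  empty.
\item All objectives are empty, so Eve wins a play if and only if no scenario
  survives.
\end{itemize}
We say that Eve \emph{wins for $m$} if she wins from $(u_0,P)$. When describing
a search game, we list a regular set of moves and omit their empty components.
All other words have $A_\top=P$, so they lose as long as some scenario remains.

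\begin{lemma}\label{lem:realize}
From a search game of arity $f$, one can compute in elementary time a
parameterized game with safety objectives that has the following property. For
$n=2+(2f+1)|I|m$ with $m\ge1$, there is an $f$-resilient profile if and only if
Eve wins for $m$. For every other $n$, all profiles are $f$-resilient.
\end{lemma}
\begin{proof}
The vertices are those of $U$, an initial vertex $\iota$, and sinks
$\top,\bot,o_1,o_2$. If $n$ is not of the stated form, every word leads from
$\iota$ and from $U$ to $\bot$. Otherwise, players $3,\dots,n$ are called
\emph{workers}. They are divided into consecutive \emph{teams} of $2f+1$
players, one for each pair $(z,i)$, in lexicographic order. An action consists
of a coin in $\{0,1,\mathsf{pass}\}$, a letter of $\Gamma$, and optionally a
\emph{request} in $U\cup\{\top\}$.

At $\iota$ we use the standard matching-pennies device. If player~1 does not
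pass, the play moves to $o_1$ when her coin equals that of player~2, and to
$o_2$ otherwise; a pass by player~2 counts as $0$. If player~1 passes, the play
moves to $u_0$ when some worker makes a request, and to $\bot$ otherwise.

At $u\in U$, let $g_z$ be the letter chosen by a majority of the team $(z,i_0)$,
where $i_0\in I$ is fixed. A default letter is used if there is no majority. Let
$A$ be the move given by $g$. If more than $f$ workers make a request, the play
moves to $\top$. If exactly $f$ do, all request the same $u'$, and the set of
their teams belongs to $A_{u'}$, then the play moves to $u'$. In all other cases
it moves to $\bot$. Automata of elementary size check these conditions.

Player~1 wants to stay in $\{\iota,\bot,o_1\}$, player~2 wants to avoid $o_1$,
and the workers want to avoid $\{\bot,o_1,o_2\}$.

Suppose that Eve has a winning strategy. Let player~1 pass and let nobody make a
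request. After history $\iota h$, let the teams $(z,i)$ play the letter $g_z$ of
the word $g$ that Eve chooses after $h$. The outcome is $\iota\bot^\omega$,
which players 1 and 2 win. A set $C$ of at most $f$ players can neither alter a
majority nor produce more than $f$ requests. So if $C$ obtains a play
$\iota\rho$ that the workers win, then $C$ consists of $f$ workers, and the set
of their teams survives $\rho$. This contradicts the choice of Eve's strategy.
Hence the profile is $f$-resilient.

Conversely, let $\sigma$ be $f$-resilient. If its outcome visited $o_1$, then
player~2 would gain by changing her coin. If it visited $o_2$ or $u_0$, then
player~1 would gain by matching that coin. So player~1 passes, the outcome is
$\iota\bot^\omega$, and the workers lose. Let Eve play, after $h$, the word $g$
decoded from $\sigma(\iota h)$.

Suppose that a scenario $Z$ survives some play $\rho$ of this strategy. Let $C$
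be any set of $f$ workers whose set of teams is $Z$. By changing only their
requests, they can move to $u_0$ and follow $\rho$, for as long as $\sigma$
prescribes no request to a worker. If this remains so at all vertices of $U$
along $\rho$, they win. Otherwise, take the first such history at which some
worker $j$ is prescribed a request. Since teams have $2f+1$ members, we may
choose $C$ without $j$. Its members follow $\rho$ up to that history and then
all make a request, which leads to $\top$. Both cases contradict resilience, so
Eve wins.
\end{proof}

\begin{theorem}\label{thm:tower}
Deciding whether a parameterized game has, for every $n$, a Nash equilibrium for
$n$ is \TOWER-complete. Hardness holds for safety objectives.
\end{theorem}
\begin{proof}
The sentence constructed for Theorem~\ref{thm:regular} has elementary size,
which gives the upper bound.

For the lower bound, take an MSO sentence about finite linear orders. Replacing
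elements by singletons, write it as $\varphi=Q_1X_1\cdots Q_rX_r\,\psi$, where
$\psi$ is a Boolean combination of the atoms ``$X\subseteq Y$'', ``$X$ is a
singleton'', and ``all of $X$ precedes all of $Y$''. A DFA for $\psi$ can be
computed in elementary time. By Lemma~\ref{lem:realize}, it suffices to build a
search game of arity $1$ that Eve wins for $m$ if and only if $\varphi$ holds in
$\{0,\dots,m-1\}$.

Let $I=[r]\times\{0,1\}$, and write scenarios as triples $(z,l,b)$, where $l$ is
the \emph{level}. Such a triple \emph{contradicts} a set $X$ if $b$ is not the
truth value of $z\in X$. The game starts at $u_1$ and has the following moves.
\begin{itemize}
\item At $u_l$ with $Q_l=\exists$, Eve chooses a set $X$. Then $A_{u_{l+1}}$
  contains all scenarios except those of level $l$ that contradict $X$.
\item At $u_l$ with $Q_l=\forall$, Eve may \emph{ask} a position $z$. Then
  $A_{u_l^b}=P\setminus\{(z,l,1-b)\}$ for $b\in\{0,1\}$, where $u_l^b$ is an
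  auxiliary vertex at which every move has $A_{u_l}=P$. She may instead
  \emph{declare} a set $X$. Then $A_{u_{l+1}}=P$, and $A_\top$ consists of the
  scenarios of level $l$ that contradict $X$.
\item At $u_{r+1}$, Eve chooses a tuple $(X_1,\dots,X_r)$ satisfying $\psi$.
  Then $A_\top$ consists of all scenarios $(z,l,b)$ that contradict the
  corresponding $X_l$.
\end{itemize}

Suppose that $\varphi$ holds. At existential levels, Eve chooses a set $X_l$
that keeps the remaining formula true. At universal levels, she asks every
position once and declares the set $X_l$ formed by Adam's answers. Finally, she
chooses $(X_1,\dots,X_r)$. No remaining scenario contradicts her declarations or
her final choice, so the set of scenarios becomes empty on every play.

Suppose that $\varphi$ fails. Adam maintains sets $X_1,\dots,X_l$ that make the
remaining formula false. At an existential level, $X_l$ is Eve's choice. On
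entering a universal level, he selects a suitable $X_l$ and answers according to
it. In this way, only scenarios that contradict the set of their level are
removed. If Eve asks forever, some scenario survives. If she declares a set
other than $X_l$, a remaining scenario contradicts it, and Adam wins by moving
to $\top$. If she reaches $u_{r+1}$, every tuple satisfying $\psi$ differs from
Adam's tuple, and he again wins by moving to $\top$.
\end{proof}

The least $n$ without a Nash equilibrium, when there is one, is thus bounded by
a computable function of the size of the game, but by no elementary one. An
elementary bound would let us solve the games of Lemma~\ref{lem:suspect} one by
one in elementary time.

\section{Undecidability for unbounded knowledge}\label{sec:unbounded}

When $|K|$ is unbounded, a set of scenarios $(n,i)$ is a binary relation, over
which MSO cannot quantify. We show that this obstacle is real. We first
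translate counter machines into derivations about pairs of integers, and then
build a game whose equilibria are such derivations.

\subsection{Clause systems}

A \emph{clause system} has a finite set $Q$ of states, including a state
$\mathsf{init}$. Its \emph{facts} are the triples $(q,x,y)$ with $q\in Q$ and
integers $0\le y\le x$. Its \emph{goals} are the symbols $\goal(x)$ with
$x\ge0$. In both cases, $x$ is called the \emph{height}. The system has the
axiom $\ \to(\mathsf{init},0,0)$, and finitely many further rules of the forms
\[
(q,x,y)\to(q',x+\alpha,y+\beta)
\qquad\text{and}\qquad
(q,x,y)\to\goal(x+\alpha),
\]
with constants $\alpha,\beta\in\mathbb Z$. Each of these has a \emph{guard},
which is a Boolean combination of $y=0$, $y=x$, and congruences on $x$ modulo
$6$. It may also have a \emph{tag} in $\{0,1\}$.

A \emph{clause} is the axiom, or an instance of a rule that satisfies the guard,
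whose premise is a fact and whose conclusion is a fact or a goal. Let
$\eta:\mathbb N\to\{0,1\}$. A fact or goal is \emph{$\eta$-derivable} if it ends
a finite chain of clauses that starts with the axiom, and in which every tagged
clause with a premise of height $x$ has tag $\eta(x)$. The system is
\emph{solvable} if, for some $\eta$, all goals are $\eta$-derivable. It is
\emph{increasing} if it has no tags and $\alpha\ge0$ in every rule.

\begin{lemma}\label{lem:clauses}
Solvability of clause systems is $\Sigma^1_1$-hard. Solvability of increasing
clause systems is $\Pi^0_1$-hard.
\end{lemma}
\begin{proof}
Consider two-counter machines, started with empty counters, whose instructions
are increments, conditional decrements, binary nondeterministic choices, and
halting. Without choices, non-termination is $\Pi^0_1$-hard~\cite{Min67}. With
choices, the existence of a run that visits a given location $\ell_*$ infinitely
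often is $\Sigma^1_1$-hard~\cite{AH94}.

We use the prime-power encoding of Minsky~\cite{Min67} and Conway~\cite{Con72}.
Location $\ell$ with counter values $a,b$ after $j$ steps is coded by the fact
$(\ell,2^a3^b5^j,0)$. One rule leads from $(\mathsf{init},0,0)$ to the code of
the initial configuration. A step from $\ell$ to $\ell'$ multiplies the height
by a fraction
\[
M/D\in\{10/1,\ 15/1,\ 5/2,\ 5/3,\ 5/1\}.
\]
For each possible step we take fresh states $\mathsf{mul}$ and $\mathsf{back}$,
and the rules
\begin{gather*}
(\ell,x,0)\to(\mathsf{mul},x,0),\qquad
(\mathsf{mul},x,y)\to(\mathsf{mul},x+M-D,y+M)\ \text{ if }y\ne x,\\
(\mathsf{mul},x,x)\to(\mathsf{back},x,x),\qquad
(\mathsf{back},x,y)\to(\mathsf{back},x,y-1)\ \text{ if }y\neq0,\\
(\mathsf{back},x,0)\to(\ell',x,0).
\end{gather*}
The guard of the first rule performs the zero test, if any, as a divisibility
test. In particular, it ensures that $D$ divides $x$. For a choice instruction,
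the first rules of the two alternatives are tagged $0$ and $1$. Starting at
height $h$, the second rule decreases $x-y$ by $D$. It is thus applied exactly
$h/D$ times, and ends with $x=y=hM/D$.

Consequently, the $\eta$-derivable facts whose state is a location are the codes
of the run that resolves a choice at height $x$ according to $\eta(x)$. The
codes along a run have distinct heights, so every maximal run arises from some
$\eta$. So far, every rule has $0\le\alpha\le14$.

For the first claim, add the rules
\[
(\ell_*,x,0)\to(\mathsf{down},x,0),\quad
(\mathsf{down},x,0)\to(\mathsf{down},x-1,0),\quad
(\mathsf{down},x,0)\to\goal(x).
\]
All goals are $\eta$-derivable if and only if the run given by $\eta$ visits
$\ell_*$ at unbounded heights, that is, infinitely often.

For the second claim, take a machine without choices. Add instead the rules
$(q,x,y)\to\goal(x+\alpha)$ for all $q$ and $0\le\alpha\le14$. If the machine
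halts, only finitely many goals are derivable. Otherwise, the heights of the
derivable facts start at $0$, are unbounded, and grow by at most $14$ at a time,
so all goals are derivable.
\end{proof}

\paragraph{Clauses as paths.}
The \emph{word} of a clause is an infinite word with positions $0,1,\dots$. Each
letter consists of the name of the rule and a set of \emph{marks}. A premise
$(q,x,y)$ puts the mark $\mX$ at position $x$ and $\mY$ at position $y$. A
conclusion $(q',x',y')$ puts $\mX'$ at $x'$ and $\mY'$ at $y'$. A conclusion
$\goal(x')$ puts only $\mX'$ at $x'$.

The set of these words is MSO-definable, so their finite prefixes form an
effectively regular language. Let $H$ be a partial DFA for this language in
which all states are accepting. Let $s_0$ be its initial state and $E$ its set
of transitions. A transition $e$ has a source $\src(e)$, a target $\tgt(e)$, and
a label consisting of a rule and a set of marks.

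The label of an infinite path from $s_0$ is a limit of words of clauses. Only
finitely many clauses put $\mX$ or $\mX'$ at a given position. So the label
either is the word of a clause, or contains neither $\mX$ nor $\mX'$. In the
latter case we call the path \emph{idle}, and regard it as having no premise and
no conclusion.

\subsection{An anonymous arena with three vertices}

Fix a clause system. We define a game $\G$ with the initial vertex $\wait$ and
two sinks $\top$ and $\bot$. Every player wants to reach $\top$. The actions are
$\Sigma=E\cup\{*\}$.

Let $R=Q\uplus\{\goal,0,1\}$ be the set of \emph{roles}. Choose a multiple $B$
of $3$ with $B\ge|R|+5$, and distinct numbers $t_r\in\{4,\dots,B-2\}$ for
$r\in R$. For $x\ge0$, \emph{block} $x$ consists of the players
$xB+1,\dots,xB+B$. Each size $n$ is uniquely of the form $xB+t$ with
$1\le t\le B$, and $t$ is its \emph{offset}. An infinite word is \emph{legal} if
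it equals $e_0^Be_1^B\cdots$ for an infinite path $e_0e_1\cdots$ of $H$ from
$s_0$. The sizes with offsets $1$, $2$, $3$ and $B$ will force the prescribed
words to be legal. The sizes with offsets $t_r$ will check the derivation.

Let $u\in\Sigma^n$, where $n$ has offset $t$. Let $c(u)$ be the number of
occurrences of $*$ in $u$, and let $\#u\in\mathbb Z^E$ count the other letters.
We write $\one_e$ for a unit vector. For $3\le t\le B-2$, we say that
\begin{itemize}
\item $u$ \emph{shows} $e$ if $c(u)=0$ and $\#u\equiv t\one_e\pmod B$;
\item $u$ \emph{shows} $(e,e')$ if $c(u)=1$ and
  $\#u\equiv t\one_e-\one_{e'}\pmod B$.
\end{itemize}
Since $t\not\equiv0,1,-1\pmod B$, a word shows at most one letter or pair.

\begin{lemma}\label{lem:decode}
Let $e_0,e_1,\ldots\in E$, and let $u$ be the prefix of $e_0^Be_1^B\cdots$ of
length $xB+t$, where $3\le t\le B-2$. Then $u$ shows $e_x$. If one player of
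block $y$ switches to $*$, the resulting word shows $(e_x,e_y)$. If she switches
to another letter of $E$, it shows nothing.
\end{lemma}
\begin{proof}
Complete blocks contribute $0$ modulo $B$, which gives the first two claims.
Suppose that she switches to $e\ne e_y$ and that the result shows $e''$. Then
$t(\one_{e_x}-\one_{e''})\equiv\one_{e_y}-\one_e$. At coordinate $e_y$, this
forces $t\equiv\pm1$, a contradiction.
\end{proof}

Thus the arena can read the letter of the last block and the letter of the
deviator's block, although it only counts actions. It can also test whether the
blocks form a path. If $u$ shows $(e,e')$, put
$\mu=(\#u+\one_{e'}-t\one_e)/B\in\mathbb Z^E$. We call $u$ \emph{broken} if
\begin{equation}\label{eq:broken}
\sum_{a\in E}\mu_a\bigl(\one_{\src(a)}+\one_{\tgt(a)}\bigr)
\not\equiv\one_{s_0}+\one_{\src(e)}\pmod 2 .
\end{equation}
In the situation of Lemma~\ref{lem:decode}, $\mu$ counts the letters
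$e_0,\dots,e_{x-1}$. If these form a path from $s_0$ to $s$, then the left side
of~\eqref{eq:broken} is $\one_{s_0}+\one_s$ modulo $2$. In that case, the word
is broken if and only if $\src(e_x)\neq s$.

The following table defines $\delta(\wait,u)$. Every case that is not listed
leads to $\bot$.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Offset & If $c(u)=0$ & If $c(u)>0$\\
\midrule
$1$ & $\wait$ & $\top$ if $c(u)\equiv0\pmod 3$\\
$2$ & $\wait$ & $\top$ if $c(u)\equiv2\pmod 3$\\
$3$ & $\wait$ & $\top$ if $u$ shows a pair and is broken\\
$B$ & $\wait$ & $\top$ if $c(u)=1$ and $\#u\not\equiv-\one_e\pmod B$ for all $e$\\
$t_r$ & $\obey_r(e)$ if $u$ shows $e$ & $\dev_r(e,e')$ if $u$ shows $(e,e')$\\
\bottomrule
\end{tabular}
\end{center}
It remains to define $\obey_r$ and $\dev_r$. Below, ``the rule'' is the one in
the label of $e$.
\begin{itemize}
\item For $q\in Q$, we set $\obey_q(e)=\bot$. We set $\dev_q(e,e')=\top$ if the
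  premise of the rule has state $q$, $e$ carries $\mX$, and $e'$ carries $\mY$.
  Failing that, $\dev_q(e,e')=\bot$ if the conclusion of the rule has state $q$,
  $e$ carries $\mX'$, and $e'$ carries $\mY'$. Otherwise $\dev_q(e,e')=\wait$.
\item We set $\obey_{\goal}(e)=\top$ if the rule concludes a goal and $e$
  carries $\mX'$, and $\obey_{\goal}(e)=\wait$ otherwise. We always have
  $\dev_{\goal}(e,e')=\top$.
\item Let $b\in\{0,1\}$. If the rule is tagged and $e$ carries $\mX$, then
  $\obey_b(e)$ is $\top$ when the tag is $b$, and $\bot$ when it is $1-b$.
  Otherwise $\obey_b(e)=\wait$. We always have $\dev_b(e,e')=\wait$.
\end{itemize}
The successor depends only on $|u|\bmod B$, on $\#u\bmod 2B$, on $c(u)\bmod 3$,
and on $\min(c(u),2)$. So the arena is anonymous, and its languages are
effectively regular.

For finite knowledge sets we use a variant $\G'$. It differs from $\G$ only at
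offset $2$, where $c(u)$ is computed without the last letter of $u$. This
variant is not anonymous.

In both games, a profile $\sigma$ matters only through the words
$w^\tau=\sigma(\wait^{\tau+1})$ for $\tau\ge0$. We call $w^\tau$ the word of
\emph{round} $\tau$.

\begin{lemma}\label{lem:legal}
In every $\Np$-equilibrium of $\G$, all words $w^\tau$ are legal. For $L\ge1$,
in every $[LB+2]$-equilibrium of $\G'$, the first $LB$ letters of each $w^\tau$
form a prefix of a legal word.
\end{lemma}
\begin{proof}
We begin with $\G$.

\emph{No $*$ is prescribed.} Otherwise, let $\tau$ be the first round whose word
contains a $*$. Choose $n>1$ with offset $1$ such that $w^\tau_{\le n}$ contains
the only $*$ of $w^\tau$ if there is just one, and contains at least two
otherwise. For the sizes $n$ and $n+1$, the outcome is still at $\wait$ when
round $\tau$ begins. Let $c$ and $c'\in\{c,c+1\}$ be the numbers of stars among
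the first $n$ and $n+1$ letters. Note that $n\equiv1\pmod 3$. In each case
below, one of the two outcomes moves to $\bot$, while one of the first $n$
players could reach $\top$. Congruences are modulo $3$.
\begin{itemize}
\item If $c=1$, then $c'=1$. At size $n+1$, a player adds a star.
\item If $c>1$ and $c\equiv1$, then at size $n$ a player removes a star.
\item If $c\equiv2$, then $c<n$. At size $n$, a player adds a star.
\item If $c\equiv0$, then $c<n$. At size $n+1$, a player removes a star if
  $c'=c$, and adds one if $c'=c+1$.
\end{itemize}
This contradicts the equilibrium property. It follows that the outcome is
$\wait^\omega$ for all sizes with offset $3$ or $B$. At these sizes, no player
can therefore be able to reach $\top$.

\emph{Blocks are constant.} Otherwise, let $x$ be the first non-constant block
of some $w^\tau$. Pick two of its players with different actions, and let a
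third one switch to $*$ in round $\tau$. At size $xB+B$, the resulting vector of
counts has at least two nonzero coordinates modulo $B$. She reaches $\top$, a
contradiction.

\emph{Blocks form a path.} Write $w^\tau=e_0^Be_1^B\cdots$. Suppose that
$e_0\cdots e_{x-1}$ is a path from $s_0$ that does not end at $\src(e_x)$. At
size $xB+3$, player~1 can switch to $*$ in round $\tau$ and produce a broken
word. She reaches $\top$, a contradiction.

For $\G'$, take $n=LB+1$, and let $\tau$ be the first round with a star among
the first $n$ letters. Both sizes $n$ and $n+1$ count only these letters. So
both outcomes are at $\wait$ when round $\tau$ begins, and the four cases apply
with $c'=c$. The other two steps, restricted to the blocks $x<L$, use only sizes
at most $LB$. Finally, every finite path of $H$ from $s_0$ extends to an
infinite one.
\end{proof}

A legal word describes a clause or is idle. We may thus speak of the premise,
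the conclusion and the tag of a round.

\begin{lemma}\label{lem:roles}
Suppose that all words $w^\tau$ of $\sigma$ are legal, and let $x\ge0$. In both
$\G$ and $\G'$, the profile $\sigma$ is a Nash equilibrium for every size whose
offset is none of the $t_r$. Moreover, it is a Nash equilibrium
\begin{enumerate}
\item[(a)] for $xB+t_q$, where $q\in Q$, if and only if each fact of the form
  $(q,x,y)$ that is the premise of a round is the conclusion of an earlier
  round;
\item[(b)] for $xB+t_{\goal}$ if and only if $\goal(x)$ is the conclusion of
  some round;
\item[(c)] for both $xB+t_0$ and $xB+t_1$ if and only if all tagged rounds with
  a premise of height $x$ have the same tag.
\end{enumerate}
\end{lemma}
\begin{proof}
A single deviator produces at most one star, so she cannot reach $\top$ at
offsets $1$ and $2$. If she plays $*$ at offset $3$, the word is not broken. If
she plays $*$ at offset $B$, the counts are congruent to some $-\one_e$. Unused
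offsets always lead to $\bot$. This proves the first claim.

Consider the size $xB+t_r$ and a round with word $e_0^Be_1^B\cdots$. Every block
$y\le x$ contains a player who is present. By Lemma~\ref{lem:decode}, the
prescribed actions lead to $\obey_r(e_x)$. A player of block $y$ can instead
choose $\dev_r(e_x,e_y)$, and her other actions lead to $\bot$.

(a) The outcome moves to $\bot$ at once. Until $(q,x,y)$ first occurs as a
premise or a conclusion, a player of block $y$ can keep the play at $\wait$ and
cannot reach $\top$. If that first occurrence is as a premise, she can reach
$\top$. Otherwise, all her actions in that round lead to $\bot$.

(b) Every player can reach $\top$ in round $0$. So $\sigma$ is a Nash
equilibrium if and only if the outcome reaches $\top$. This happens exactly when
some round concludes $\goal(x)$.

(c) Consider the tagged rounds with a premise of height $x$. If none has tag
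$b$, then $\top$ cannot be reached at size $xB+t_b$. If the first has tag $b$,
then the outcome at size $xB+t_b$ reaches $\top$. So the condition is
sufficient. Now suppose that the first has tag $b$ and a later one has tag
$1-b$. At size $xB+t_{1-b}$, the outcome reaches $\bot$. But a player can keep
the play at $\wait$ by playing $*$ until the later round, and then obey and
reach $\top$.
\end{proof}

In case (a), the outcome ends in its first round. The derivation is enforced
entirely by what a deviator could achieve, at sizes that the other players
cannot rule out.

\subsection{The dichotomy}

\begin{theorem}\label{thm:analytic}
For games with reachability objectives, the existence of an $\Np$-equilibrium is
$\Sigma^1_1$-complete. Hardness holds for anonymous arenas with three vertices
in which all players have the same objective.
\end{theorem}
\begin{proof}
A profile is a function from a countable set to $\Sigma$. It is an
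$\Np$-equilibrium if and only if, for all $i\le n$, the outcome for $n$ visits
the target of player $i$ whenever some finite sequence of her actions leads
there. This condition is arithmetical in the profile, so the problem is in
$\Sigma^1_1$.

For hardness, by Lemma~\ref{lem:clauses} it suffices to show that $\G$ has an
$\Np$-equilibrium if and only if the clause system is solvable. Given such an
equilibrium, Lemma~\ref{lem:legal} shows that all its words are legal. So the
conditions (a), (b) and (c) of Lemma~\ref{lem:roles} hold for all $x$. By (c),
some $\eta$ agrees with all tags that are used. By (a) and induction on rounds,
every conclusion is $\eta$-derivable. By (b), this includes every goal.

Conversely, suppose that all goals are $\eta$-derivable. Concatenate derivations
of $\goal(0)$, $\goal(1)$, and so on. In round $\tau$, prescribe the legal word
describing the $\tau$-th clause of this sequence. The conditions (a), (b) and
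(c) hold for all $x$, so this profile is an $\Np$-equilibrium of $\G$. It is
also one of $\G'$.
\end{proof}

\begin{corollary}
Some anonymous three-vertex game with a common reachability objective has an
$\Np$-equilibrium, but no computable one.
\end{corollary}
\begin{proof}
For reachability objectives, having a computable $\Np$-equilibrium is an
arithmetical property of the game. It cannot coincide with a $\Sigma^1_1$-hard
property.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Fix a regular family $\KK$ of nonempty finite subsets of $\Np$. Consider the
problem of deciding, given a game, whether every $K\in\KK$ admits an
equilibrium.
\begin{enumerate}
\item If the members of $\KK$ have bounded size, the problem is decidable.
\item Otherwise, it is $\Pi^0_1$-complete, even for three-vertex games with a
  common reachability objective.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, Theorem~\ref{thm:regular} reduces the problem to an inclusion
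of regular languages. In general, the problem is in $\Pi^0_1$, since each finite
$K$ can be tested by Lemma~\ref{lem:suspect}.

For hardness, take an increasing clause system and its game $\G'$. If the system
is solvable, then $\G'$ has an $\Np$-equilibrium, as shown in the proof of
Theorem~\ref{thm:analytic}. We claim that, conversely, the system is solvable if
$\G'$ has an $[N]$-equilibrium for every $N$.

Take an $[LB+2]$-equilibrium. By Lemma~\ref{lem:legal}, the first $L$ blocks of
each round describe a path of $H$ from $s_0$. Its label is a prefix of the word
of some clause. Change the letters after position $LB$ so that each round
describes such a clause. The new profile is still a Nash equilibrium for all
sizes up to $LB$. Hence the conditions (a) and (b) of Lemma~\ref{lem:roles} hold
for all $x<L$. Since the system is increasing, a round whose conclusion has
height less than $L$ is the axiom or has a premise of height less than $L$. By
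(a) and induction on rounds, all such conclusions are derivable. By (b), all
goals of height less than $L$ are derivable. As $L$ is arbitrary, the claim
follows.

It remains to adapt $\G'$ to $\KK$. Some member of $\KK$ has more elements than
a DFA for $\KK$ has states. The run on its characteristic word therefore
contains a loop that reads a $1$. Pumping this loop gives $a,d\ge1$ such that,
for every $N$, some member of $\KK$ contains $\{a,a+d,\dots,a+(N-1)d\}$.

Define $\G''$ with the same vertices, actions and objective as $\G'$. On a word
of length $a+(j-1)d$ with $j\ge1$, it behaves as $\G'$ does on the $j$ letters
at positions $a,a+d,\dots,a+(j-1)d$. On words of any other length, it moves from
$\wait$ to $\bot$. These conditions are regular, and the ignored players have no
influence on the play. Hence $\G''$ has a $K$-equilibrium if and only if $\G'$
has a $K'$-equilibrium, where $K'=\{j\ge1\mid a+(j-1)d\in K\}$.

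If the system is solvable, then every $K$ admits an equilibrium in $\G''$.
Conversely, if every $K\in\KK$ does, then $\G'$ has an $[N]$-equilibrium for
every $N$, by downward closure. The system is then solvable by the claim. We
conclude with Lemma~\ref{lem:clauses}.
\end{proof}

\subsection{Two deviators}\label{sec:two}

A second deviator has the same effect as an unknown size: scenarios again become
pairs of integers.

\begin{theorem}\label{thm:two}
Deciding whether a parameterized game has, for every $n$, a $2$-resilient
profile for $n$ is $\Pi^0_1$-complete. Hardness holds for safety objectives.
\end{theorem}
\begin{proof}
Each $n$ can be tested as in Lemma~\ref{lem:suspect}, with one scenario for each
set $C$ of at most two players. For $C\ne\emptyset$, its objective is that no
member of $C$ gains. This gives membership in $\Pi^0_1$.

For hardness, take an increasing clause system with $|Q|\ge2$. We build a search
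game of arity $2$ with $U=\{u_0\}$ and $I=Q$. For a given $m$, a fact $(q,x,y)$
with $x<m$ is identified with the scenario $\{(x,q),(y,q)\}$. Since $y\le x$,
distinct facts give distinct scenarios.

The moves are the clauses whose conclusion is a fact of height less than $m$, or
is $\goal(m-1)$. Each is written as the prefix of length $m$ of its word, which
contains all its marks. The set $A_\top$ consists of the premise, and is empty
for the axiom. If the conclusion is a fact, $A_{u_0}$ contains every scenario
except that fact. If it is the goal, $A_{u_0}$ is empty. These conditions are
regular.

If $\goal(m-1)$ is derivable, Eve plays the clauses of a derivation in order.
They are all moves, because heights never decrease. Each premise has already
been removed when it is used, and the last move removes every scenario. So she
wins for $m$.

Conversely, suppose that Eve wins for $m$, and consider the play in which Adam
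stays at $u_0$. A scenario $\{(0,q),(0,q')\}$ with $q\ne q'$ is not a fact, so
Eve must eventually play a clause that concludes $\goal(m-1)$. Up to and
including that move, each premise must have been removed earlier, since
otherwise Adam would win by moving to $\top$. Hence each premise is an earlier
conclusion, and $\goal(m-1)$ is derivable.

Thus Eve wins for all $m$ if and only if the system is solvable. We conclude
with Lemmas~\ref{lem:realize} and~\ref{lem:clauses}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For pure Nash equilibria on deterministic parameterized arenas, and for regular
families of finite knowledge sets, we have determined exactly when existence can
be verified for the whole family. This is possible if and only if the players
hesitate between boundedly many sizes. In that case, the knowledge sets that
admit an equilibrium are recognized by a computable automaton. With no knowledge
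of the size, the problem is $\Sigma^1_1$-complete for reachability objectives,
even when the players have identical interests and the arena is anonymous.

We have not treated randomized strategies or nondeterministic arenas, and we do
not know the exact degree of the $\Np$-equilibrium problem for parity
objectives. Our anonymous arenas count modulo a constant, which leaves open the
case of anonymous arenas that count only up to a threshold. Finally, knowledge
of $n$ up to a multiplicative factor is not a regular family, and is not covered
by Theorem~\ref{thm:dichotomy}.

\end{document}
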